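\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title[Elementary error analysis of the mixed residual method]
{An Elementary Error Analysis of the Mixed Residual Method for Elliptic Equations}
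\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{MIM, neural networks, error analysis, elliptic equations}
\subjclass[2020]{65N12, 65N15.}

\begin{abstract}
We give a short, self-contained proof of the convergence rate stated by Gu,
Fang, Sun and Du for the deep mixed residual method (MIM) with Dirichlet,
Neumann or Robin boundary conditions. It uses no Rademacher complexity, no
chaining and no quoted approximation theorem. The statistical error is bounded
by one exponential moment, and the approximating network is written down as a
sum of approximate Gaussians. The original statement needs two corrections,
concerning the optimization tolerance and the layer that imposes the boundary
condition. We show by example that it fails without them, and we construct a
suitable layer on every smooth domain. The proof also removes a restriction on
the gradient of the coefficient and halves the exponent in the number of
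samples, up to a logarithm.
\end{abstract}
\maketitle

\section{Introduction}

Neural network solvers for partial differential equations, such as the deep
Ritz method \cite{EYu} and the deep Galerkin method \cite{DGM}, minimize a
Monte Carlo approximation of an integral over a class of networks. In the mixed
residual method (MIM) \cite{MIM}, the network represents the solution together
with its gradient, and the integrand is the squared residual of a first-order
system. Dirichlet, Neumann and Robin conditions then become algebraic
constraints on the output, which one additional layer can impose exactly
\cite{exactBC}.

Li, Tai, Yang and Zhu \cite{LTYZ} analyzed MIM for two-layer networks, Barron
solutions and penalized boundary conditions; see \cite{BGL} for later work in
Barron spaces. Gu, Fang, Sun and Du \cite[Theorem 3.3]{GFSD} treated deep
networks, solutions in $H^3$ and exact boundary conditions. Theirs is the only
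proof of that theorem known to us. Following \cite{JLLWY}, it takes the
approximation bound from G\"uhring and Raslan \cite{GR}, expands the loss into
eight terms, and estimates each by symmetrization, contraction and chaining.
More recently, exact Dirichlet conditions were analyzed in \cite{TFZZ} for the
second-order residual and classically smooth solutions, by means of
VC-dimension bounds.

In this article we prove the theorem of \cite{GFSD} in three elementary steps.
Each adapts a known idea.

(i) \emph{Stability} follows from testing the residual against the error. This
is the usual energy argument for first-order least squares; compare \cite{CLMM}
and \cite[Lemma SM3.2]{LTYZ}.

(ii) For \emph{approximation}, Poisson summation expands a band-limited
function in Gaussians, as in Hangelbroek and Ron \cite[Section 2]{HR}. We widen
the Gaussians by a logarithmic factor, a device also used by Fu and Wang
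\cite{FW} for shallow networks. Each Gaussian is then replaced by one neuron
with a nearly quadratic input. The link between sigmoidal and radial units goes
back to \cite{MGP,RRZ}, and producing squares by differencing the activation is
standard \cite{Pinkus}. We need neither the partitions of unity, local
polynomials and multiplication networks of \cite{GR}, nor the Radon transform
and spherical designs of \cite{FW}.

(iii) For the \emph{statistical error}, we use that the loss is nonnegative and
vanishes at the solution. It is therefore enough to bound the true loss by
\emph{twice} the sampled loss, and this follows from $e^{-s}\le 1-s/2$ on
$[0,1]$. Relative bounds of this kind are classical in learning theory
\cite{Haussler}; for fast rates with PDE losses see \cite{LCLYB}.

\subsection{Results and Comparisons}\label{sec:results}

Let $u_e\in H^3(\Omega)$ solve \eqref{pde}--\eqref{bc}. Let $u_\cA$ be the
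output of a solver for MIM that uses $N$ samples and logistic or $\tanh$
networks of depth $\cD$, with at most $\fn$ nonzero weights, each bounded by
$B$. For $\epsilon>0$ and $\mu\in(0,1)$, the parameters of \cite{GFSD} are
\begin{equation}\label{original}
\begin{gathered}
\cD=C\log(d+1),\qquad \fn=C(d)\epsilon^{-d/(1-\mu)},\qquad
B=C(d)\epsilon^{-(9d+8)/(2-2\mu)},\\
N=C'(d)\,\epsilon^{-4-\cD(22d+16)/(1-\mu)},
\end{gathered}
\end{equation}
with sufficiently large constants and with $\cD,\fn,N$ rounded up. We prove in
Theorem \ref{thm:main} that
\begin{equation}\label{rate}
\E\|u_\cA-u_e\|_{H^1(\Omega)}\le C\epsilon
\end{equation}
for all three boundary conditions, provided that the optimization error
satisfies $\cE_{opt}\le\epsilon^2$ and that the additional layer can represent
the solution (Definition \ref{def:reach}).

These two provisos correct the statement printed in \cite{GFSD}, which is false
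without either of them.

\begin{enumerate}
\item[(a)] The printed tolerance is $\cE_{opt}\le\epsilon$. Take the Neumann
problem with $\omega=1$ and $f=g=0$, so that $u_e=0$, and the layer
\eqref{layerR} with $\tilde g=0$. The constant output
$(u,\bp)=(\sqrt\epsilon,0)$ has sampled loss $|\Omega|\epsilon\le\epsilon$ and
error $\sqrt{|\Omega|\epsilon}$. Under the printed tolerance our theorem gives
$C\sqrt\epsilon$ for $\epsilon\le1$, which is therefore sharp.
\item[(b)] The printed hypotheses bound the layer only from above. If $g=0$,
they allow the layer that returns zero for every input, and then $u_\cA=0$
whatever $f$ may be. In \cite[Lemma 3.2]{GFSD}, approximation through the layer
is taken for granted. Proposition \ref{prop:layer} shows that our condition is
met by explicit layers on every smooth domain, so it places no further
restriction on the boundary value problem.
\end{enumerate}

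Table \ref{tab} compares the two proofs. From outside this paper we use only
textbook facts about the Fourier transform and Sobolev spaces.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
 & \cite{GFSD} & This paper\\
\midrule
Stability & needs $\|\nabla\omega\|_{L^\infty}<c_\omega^{3/2}$
 & no condition on $\nabla\omega$\\
Approximation & quoted from \cite{GR} & Poisson and Taylor formulas\\
Statistical error & eight Rademacher complexities & one exponential moment\\
Samples & $\epsilon^{-4}(\fn B)^{4\cD}$
 & $\epsilon^{-2}(\fn B)^{2\cD}\log(\fn B)$\\
\bottomrule
\end{tabular}
\medskip
\caption{The earlier proof and the present one.}\label{tab}
\end{table}

Section \ref{sec:setting} describes the networks and the method. Section
\ref{sec:main} proves the main result, apart from the statistical estimate,
which is derived in Section \ref{sec:sta}. Section \ref{sec:end} contains
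closing remarks.

\section{Neural Network and Mixed Residual Method}\label{sec:setting}

Throughout, $\Omega\subset[0,1]^d$ is an open set with $C^\infty$ boundary and
outer unit normal $\nu$.

\subsection{Neural Network with a Modified Layer}

Let $\rho$ be $\sigma(s)=1/(1+e^{-s})$ or $\tanh s$. In both cases
$|\rho|,|\rho'|,|\rho''|\le1$. A network of depth $\cD$ with weights
$\theta=(A_\ell,b_\ell)_{\ell=1}^{\cD}$ is the map
$F_\theta:\R^d\to\R^{d+1}$ given by
\begin{equation}\label{network}
z_1=A_1x+b_1,\qquad
z_\ell=A_\ell\,\rho(z_{\ell-1})+b_\ell\quad(2\le\ell\le\cD),\qquad
F_\theta(x)=z_\cD .
\end{equation}
The class $\cN_\rho(\cD,\fn,B)$ consists of the networks for which $\theta$ has
at most $\fn$ nonzero entries, all in $[-B,B]$. The widths and the positions of
the nonzero entries are free. A modified layer $\Phi$ turns $F$ into a pair
$(u,\bp)=\Phi[F]$ with values in $\R\times\R^d$, and the trial class is
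\[
\cP=\{\Phi[F]:F\in\cN_\rho(\cD,\fn,B)\}.
\]

\begin{assumption}\label{ass:layer}
The layer has the form $\Phi[F](x)=G(x)+M(x)F(x)$, where the vector $G$ and the
matrix $M$ belong to $C^1(\overline\Omega)$.
\end{assumption}

This includes every $C^1$ layer $\phi_g(x,F(x))$ allowed by
\cite[Assumption 1]{GFSD}. Indeed, that assumption requires
\[
|\partial_{x_i}[\phi_g(x,F)-\phi_g(x,\widetilde F)]|
\le|\partial_{x_i}(F-\widetilde F)|+C|F-\widetilde F|.
\]
Take two networks with values $y,\tilde y$ and a common derivative $v$ at $x$.
Then $(\partial_F\phi_g(x,y)-\partial_F\phi_g(x,\tilde y))v$ is bounded
uniformly in $v$, so it is zero. Hence $\phi_g$ is affine in $F$.

\subsection{Mixed Residual Method}

We consider
\begin{equation}\label{pde}
-\Delta u+\omega u=f\quad\text{in }\Omega,
\end{equation}
with one of the boundary conditions
\begin{equation}\label{bc}
u=g\qquad\text{or}\qquad \alpha u+\bp\cdot\nu=g\qquad\text{on }\partial\Omega,
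\end{equation}
where $\bp=\nabla u$. The second is the Neumann condition if $\alpha=0$ and the
Robin condition if $\alpha>0$. MIM treats $u$ and $\bp$ as independent
unknowns. From the setting of \cite{GFSD} we keep only the following.

\begin{assumption}\label{ass:pde}
The functions $f$ and $\omega$ are bounded and measurable,
$\omega\ge c_\omega>0$, and $g\in C^2(\partial\Omega)$. The solution $u_e$
belongs to $H^3(\Omega)$. Every pair $(u,\bp)\in\cP$ satisfies \eqref{bc}.
\end{assumption}

Let $X_1,\dots,X_N$ be independent and uniform on $\Omega$. The loss density,
the loss and the sampled loss of a pair $(u,\bp)$ are
\begin{gather*}
\Gamma=|\Omega|\big(\omega|\bp-\nabla u|^2+(-\dv\bp+\omega u-f)^2\big),\\
\cL(u,\bp)=\E\,\Gamma(X_1),\qquad
\hL(u,\bp)=\frac1N\sum_{k=1}^N\Gamma(X_k).
\end{gather*}
A solver returns a random element $(u_\cA,\bp_\cA)$ of $\cP$, which may depend
on the samples in any measurable way. We write $\bp_e=\nabla u_e$ and
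$T_zF=F(\cdot-z)$. From now on, constants $C$ depend only on the boundary value
problem, the layer and $\cD$, while constants $c,c_0$ depend only on $d$ and
$\cD$.

\begin{definition}\label{def:reach}
The layer \emph{represents the solution} if $\Phi[F_e]=(u_e,\bp_e)$ in $\Omega$
for some $F_e\in H^1(\R^d;\R^{d+1})$ such that
\begin{equation}\label{shift}
\|M(T_zF_e-F_e)\|_{H^1(\Omega)}\le C|z|\qquad\text{for all }z\in\R^d.
\end{equation}
\end{definition}

Any $F_e\in H^2$ satisfies \eqref{shift}. We allow less regularity because
inverting a layer at the boundary can cost a derivative.

Here are explicit layers of the type introduced in \cite{exactBC}. Extend $\nu$
to a field in $C_c^\infty(\R^d;\R^d)$ such that $\zeta=1-|\nu|^2$ is positive
in $\Omega$ and $\nabla\zeta\ne0$ on $\partial\Omega$. For instance, let $s$ be
the signed distance to $\partial\Omega$, positive inside, and put
$\nu=-\chi(s)\nabla s$, where the smooth cutoff $\chi$ has small support,
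equals $1-s$ near $0$, and lies in $[0,1)$ for $s>0$. Choose a neighborhood $U$
of $\overline\Omega$ in which $\zeta$ vanishes only on $\partial\Omega$, and an
extension $\tilde g\in C_c^2(U)$ of $g$. For $F=(F_0,F')\in\R\times\R^d$ set
\begin{align}
\Phi[F]&=(\tilde g+\zeta F_0,\ F') &&\text{(Dirichlet)},\label{layerD}\\
\Phi[F]&=\big(F_0,\ F'+(\tilde g-\alpha F_0-\nu\cdot F')\nu\big)
 &&\text{(Neumann, Robin)}.\label{layerR}
\end{align}
Both layers satisfy Assumption \ref{ass:layer} and enforce \eqref{bc}.

\begin{proposition}\label{prop:layer}
Under Assumption \ref{ass:pde}, the layers \eqref{layerD} and \eqref{layerR}
represent the solution.
\end{proposition}

\begin{proof}
Extend $u_e$ to a function in $H^3(\R^d)$ with compact support in $U$. Put
$w=u_e-\tilde g$ in the first case and $w=\alpha u_e+\nu\cdot\bp_e-\tilde g$ in
the second. Then $w\in H^2(\R^d)$ has zero trace on $\partial\Omega$. The
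quotient $\lambda=w/\zeta$, extended by zero outside $U$, lies in $H^1(\R^d)$
by Hardy's argument: after localizing and passing to coordinates $(x',s)$ with
$s=\zeta$,
\[
\frac{w(x',s)}{s}=\int_0^1(\partial_sw)(x',rs)\dd r,
\]
and the integrand has $H^1$ norm at most $r^{-1/2}\|w\|_{H^2}$.

Take $F_e=(\lambda,\bp_e)$ or $F_e=(u_e,\bp_e+\lambda\nu)$, respectively. Since
$w=\lambda(1-|\nu|^2)$, substitution gives $G+MF_e=(u_e,\bp_e)$ on all of
$\R^d$. In particular $MF_e\in H^2(\R^d)$. As $M$ is smooth with bounded
derivatives, both terms on the right of
\[
M(T_zF_e-F_e)=\big(T_z(MF_e)-MF_e\big)-(T_zM-M)\,T_zF_e
\]
have $H^1$ norm at most $C|z|$.
\end{proof}

The sample layers for the unit ball in \cite{GFSD} contain the factor
$(1-|x|)^2$. They are not $C^1$ at the origin, so they lie outside the
hypotheses of both papers, and we claim no rate for them.

\section{Proof of the Main Result}\label{sec:main}

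\subsection{Error Decomposition}

Define the approximation, statistical and optimization errors by
\begin{gather*}
\cE_{app}=\inf_{(u,\bp)\in\cP}\|(u,\bp)-(u_e,\bp_e)\|_{H^1(\Omega)}^2,\\
\cE_{sta}=\sup_{\cP}\,(\cL-2\hL),\qquad
\cE_{opt}=\hL(u_\cA,\bp_\cA)-\inf_\cP\hL .
\end{gather*}
Only $\cE_{sta}$ differs from its counterpart in \cite{GFSD}.

\begin{proposition}\label{prop:dec}
Under Assumptions \ref{ass:layer} and \ref{ass:pde},
\[
\E\big(\|u_\cA-u_e\|_{H^1(\Omega)}^2+\|\bp_\cA-\bp_e\|_{L^2(\Omega)}^2\big)
\le C\big(\cE_{app}+\max\{\E\,\cE_{sta},0\}+\E\,\cE_{opt}\big).
\]
\end{proposition}

\begin{proof}
For $(u,\bp)\in\cP$ put $v=u-u_e$ and $\bq=\bp-\bp_e$. The two residuals are
$\br=\bq-\nabla v$ and $s=-\dv\bq+\omega v$, so
\begin{equation}\label{upper}
\cL(u,\bp)=\int_\Omega\big(\omega|\br|^2+s^2\big)
\le C\|(v,\bq)\|_{H^1(\Omega)}^2 .
\end{equation}
Integrating $sv$ by parts gives
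\[
\int_\Omega\big(|\nabla v|^2+\omega v^2\big)
=\int_\Omega(sv-\br\cdot\nabla v)+\int_{\partial\Omega}v\,\bq\cdot\nu .
\]
By \eqref{bc}, the boundary integrand is $0$ or $-\alpha v^2$, hence
nonpositive. The Cauchy--Schwarz inequality and $\bq=\br+\nabla v$ now yield
\begin{equation}\label{lower}
\|v\|_{H^1(\Omega)}^2+\|\bq\|_{L^2(\Omega)}^2\le C\cL(u,\bp).
\end{equation}
For every fixed $(u,\bp)\in\cP$ we have
\[
\cL(u_\cA,\bp_\cA)\le\cE_{sta}+2\hL(u_\cA,\bp_\cA)
\le\cE_{sta}+2\cE_{opt}+2\hL(u,\bp).
\]
Take expectations, noting that $\E\hL(u,\bp)=\cL(u,\bp)$. Apply \eqref{lower}
on the left and \eqref{upper} on the right, and take the infimum over
$(u,\bp)$.
\end{proof}

\subsection{Approximation Error}

Fix $\epsilon\in(0,1]$ and set
\[
h=\frac\epsilon d,\qquad t=\epsilon^2\log\frac e\epsilon,\qquad
\gamma_y(x)=e^{-|x-y|^2/(4t)},\qquad Y=h\Z^d\cap[-1,2]^d .
\]
Then $\epsilon^2\le t\le\epsilon$, $e^{-t/\epsilon^2}=\epsilon/e$ and
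$\#Y\le c\epsilon^{-d}$. We write $\|\cdot\|_{C^1}$ for the norm of
$C^1([0,1]^d)$. We call $V\in L^2(\R^d;\R^{d+1})$ \emph{band-limited} if its
Fourier transform $\widehat V(\xi)$ vanishes for $|\xi|>1/\epsilon$.

\begin{lemma}\label{lem:gauss}
For every band-limited $V$ there are vectors $a_y\in\R^{d+1}$ with
\[
\Big\|V-\sum_{y\in Y}a_y\gamma_y\Big\|_{C^1}\le c\epsilon\|V\|_{L^2},\qquad
\sum_{y\in Y}|a_y|\le c\epsilon^{-1-3d/2}\|V\|_{L^2}.
\]
\end{lemma}

\begin{proof}
For $|\xi|\le1/\epsilon$ put
$w_y(\xi)=h^d(4\pi t)^{-d/2}e^{t|\xi|^2+i\xi\cdot y}$, so that
$|w_y(\xi)|\le e/\epsilon$. Poisson summation, applied to
$y\mapsto e^{i\xi\cdot y}\gamma_y(x)$, gives
\[
\sum_{y\in h\Z^d}w_y(\xi)\gamma_y(x)
=e^{i\xi\cdot x}+\sum_{m\in\Z^d\setminus\{0\}}
e^{-t(|\xi+\beta_m|^2-|\xi|^2)}e^{i(\xi+\beta_m)\cdot x},
\]
where $\beta_m=2\pi m/h$. On the right, $|\beta_m|\ge4|\xi|$, so
\[
|\xi+\beta_m|^2-|\xi|^2\ge\tfrac12|\beta_m|^2\ge3d|m|^2/\epsilon^2 .
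\]
The $m$th term thus has $C^1$ norm at most $c|m|e^{-|m|^2}\epsilon^{3d-1}$, and
these norms sum to at most $c\epsilon^{d+1}$.

On the left, if $y\notin Y$ and $x\in[0,1]^d$, then $|x-y|\ge1$. The inequality
$e^{-s}\le cs^{-2d-3}$ gives
\[
\gamma_y(x)+|\nabla\gamma_y(x)|\le ct^{2d+2}|x-y|^{-d-1}.
\]
These terms therefore contribute at most
$c\epsilon^{-1}t^{2d+2}h^{-d}\le c\epsilon^{d+1}$ in $C^1$. Hence
\[
\Big\|e^{i\xi\cdot x}-\sum_{y\in Y}w_y(\xi)\gamma_y\Big\|_{C^1}
\le c\epsilon^{d+1}.
\]
Integrate against $(2\pi)^{-d}\widehat V(\xi)\dd\xi$ and take real parts. Both
claims follow, since $\|\widehat V\|_{L^1}\le c\epsilon^{-d/2}\|V\|_{L^2}$ by
Cauchy--Schwarz and Plancherel.
\end{proof}

\begin{lemma}\label{lem:net}
Let $\cD\ge3$. There is $c_0\ge d+1$ with the following property. If
\begin{equation}\label{size}
\fn\ge c_0\epsilon^{-d},\qquad B\ge c_0\epsilon^{-(9d+8)/2},
\end{equation}
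then for every band-limited $V$ with $\|V\|_{L^2}\le1/\epsilon$ there is
$F\in\cN_\rho(\cD,\fn,B)$ with $\|F-V\|_{C^1}\le c\epsilon\|V\|_{L^2}$.
\end{lemma}

\begin{proof}
Put $\eta=\epsilon^{3+3d/2}$ and $\delta=\sqrt{\eta t}$. Let $\tau$ be the
composition of $\cD-2$ copies of $\rho$. It is smooth, bounded and nonconstant,
so $\tau''(s_0)\ne0$ for some $s_0$. By Taylor's formula,
\[
S(s):=\frac{\tau(s_0+\delta s)-2\tau(s_0)+\tau(s_0-\delta s)}
{\delta^2\tau''(s_0)}=s^2+O(\delta^2)\quad\text{in }C^1([-2,2]).
\]
For $y\in Y$, the function $Q_y(x)=(4t)^{-1}\sum_{i=1}^dS(x_i-y_i)$ therefore
equals $|x-y|^2/(4t)+r_y(x)$ with $\|r_y\|_{C^1}\le c\eta$. Define
\[
\tilde\gamma_y:=\frac1\eta\,\sigma(\log\eta-Q_y)=\frac1{e^{Q_y}+\eta}
=\frac{\gamma_y}{W_y},\qquad W_y=e^{r_y}+\eta\gamma_y .
\]
We have $\gamma_y\le1$ and $|\nabla\gamma_y|\le t^{-1/2}\le1/\epsilon$. On the
cube it follows that $W_y\ge1/c$, $|W_y-1|\le c\eta$ and
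$|\nabla W_y|\le c\eta/\epsilon$. Hence
$\|\tilde\gamma_y-\gamma_y\|_{C^1}\le c\eta/\epsilon$. With $a_y$ from Lemma
\ref{lem:gauss}, the function $F=\sum_{y\in Y}a_y\tilde\gamma_y$ satisfies
\[
\|F-V\|_{C^1}\le c\epsilon\|V\|_{L^2}+\frac{c\eta}{\epsilon}\sum_{y\in Y}|a_y|
\le c\epsilon\|V\|_{L^2}.
\]

It remains to read $F$ as a network of depth $\cD$. For each $y$, the first
$\cD-2$ hidden layers compute the $2d$ numbers $\tau(s_0\pm\delta(x_i-y_i))$.
The last hidden layer has one neuron for each $y$, with input $\log\eta-Q_y$,
which is an affine function of those numbers. If $\rho=\tanh$, we use
$\sigma(s)=\frac12+\frac12\tanh\frac s2$ at this neuron. There are at most
$c\,\#Y\le c\epsilon^{-d}$ nonzero weights. Those of the hidden layers and of
the output layer are bounded, respectively, by
\[
\frac{c}{t\delta^2}=\frac c{\eta t^2}\le c\epsilon^{-7-3d/2}
\qquad\text{and}\qquad
\frac1\eta\sum_{y\in Y}|a_y|\le c\epsilon^{-5-3d}.
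\]
For $d\ge1$, both $7+3d/2$ and $5+3d$ are at most $(9d+8)/2$.
\end{proof}

\begin{proposition}\label{prop:app}
If $\cD\ge3$, \eqref{size} holds and the layer represents the solution, then
$\cE_{app}\le C\epsilon^2$.
\end{proposition}

\begin{proof}
Fix a real Schwartz function $\kappa$ with $\int\kappa=1$ and with
$\widehat\kappa$ supported in the unit ball. Then
$V=\int\kappa(z)T_{\epsilon z}F_e\dd z$ is band-limited, and
$\|V\|_{L^2}\le C_1:=\|\kappa\|_{L^1}\|F_e\|_{L^2}$. Averaging \eqref{shift}
gives $\|M(V-F_e)\|_{H^1(\Omega)}\le C\epsilon$. If $C_1\epsilon\le1$, the
network $F$ of Lemma \ref{lem:net} satisfies
\[
\|\Phi[F]-\Phi[F_e]\|_{H^1(\Omega)}
\le C\|F-V\|_{C^1}+\|M(V-F_e)\|_{H^1(\Omega)}\le C\epsilon .
\]
If $C_1\epsilon>1$, the zero network has error at most $C\le CC_1\epsilon$.
\end{proof}

\subsection{Statistical Error and Convergence Rate}

The following estimate is proved in Section \ref{sec:sta}.

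\begin{theorem}\label{thm:sta}
Let Assumptions \ref{ass:layer} and \ref{ass:pde} hold. Let $\cD\ge2$,
$\fn\ge d+1$ and $B\ge2$, and put $K=\fn B$. Then
\[
\E\,\cE_{sta}\le C\,\frac{K^{2\cD}\log(KN)}{N}.
\]
\end{theorem}

\begin{theorem}[Main result]\label{thm:main}
Let Assumptions \ref{ass:layer} and \ref{ass:pde} hold, and let the layer
represent the solution, as \eqref{layerD} and \eqref{layerR} do. Let $\cD\ge3$
and $\epsilon\in(0,1]$, and suppose that
\begin{equation}\label{params}
\fn\ge c_0\epsilon^{-d},\qquad B\ge c_0\epsilon^{-(9d+8)/2},\qquad
N\ge\epsilon^{-2}(\fn B)^{2\cD}\log(\fn B).
\end{equation}
Then
\begin{equation}\label{mainbound}
\E\big(\|u_\cA-u_e\|_{H^1(\Omega)}^2+\|\bp_\cA-\bp_e\|_{L^2(\Omega)}^2\big)
\le C\big(\epsilon^2+\E\,\cE_{opt}\big).
\end{equation}
Moreover, for every $\epsilon>0$ and $\mu\in(0,1)$, the parameters
\eqref{original} and the tolerance $\cE_{opt}\le\epsilon^2$ give
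$\E\|u_\cA-u_e\|_{H^1(\Omega)}\le C\epsilon$.
\end{theorem}

\begin{proof}
Put $K=\fn B\ge\max\{4,1/\epsilon\}$ and $N_0=\epsilon^{-2}K^{2\cD}\log K$. The
function $\log(KN)/N$ decreases for $N\ge1$, and $KN_0\le K^{2\cD+4}$. So
Theorem \ref{thm:sta} gives $\E\,\cE_{sta}\le C\epsilon^2$ for $N\ge N_0$.
Propositions \ref{prop:dec} and \ref{prop:app} now give \eqref{mainbound}.

In \eqref{original}, take the first constant large enough that $\cD\ge3$, and
take $C(d)\ge c_0$. For $\epsilon\le1$ the conditions on $\fn$ and $B$ in
\eqref{params} hold, and
\[
N_0\le\epsilon^{-4}(\fn B)^{4\cD}
\le C'(d)\,\epsilon^{-4-\cD(22d+16)/(1-\mu)}
\]
for a suitable $C'(d)$. Thus \eqref{rate} follows from \eqref{mainbound} and
Jensen's inequality. For $\epsilon>1$, the numbers $\fn$ and $B$ are bounded in
terms of $d$. Then $\cP$ is uniformly bounded in $H^1(\Omega)$, and
\eqref{rate} is trivial.
\end{proof}

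\section{Derivation of the Statistical Error}\label{sec:sta}

\subsection{Upper Bound and Lipschitz Constant}

In each hidden layer of a network in $\cN_\rho(\cD,\fn,B)$, at most $\fn$
neurons have a nonzero outgoing weight. Deleting the others and padding with
zeros, we may take every hidden width equal to $\fn$. All the networks are then
indexed by points of one cube $\Theta=[-B,B]^m$ with $m\le2\cD\fn^2$. Let
$\Gamma_\theta$, $\cL_\theta$ and $\hL_\theta$ denote the loss density, the
loss and the sampled loss of $\Phi[F_\theta]$.

\begin{lemma}\label{lem:lip}
Under the hypotheses of Theorem \ref{thm:sta}, if
$\theta,\tilde\theta\in\Theta$ and $|\theta-\tilde\theta|_\infty\le\delta$,
then on $\Omega$
\[
0\le\Gamma_\theta\le\Lambda:=CK^{2\cD}/\fn^2,\qquad
|\Gamma_\theta-\Gamma_{\tilde\theta}|\le CK^{4\cD}\delta .
\]
\end{lemma}

\begin{proof}
Use the maximum norm for vectors and the induced norm for matrices, so that
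$\|A_\ell\|\le K$ and $\|A_\ell-\tilde A_\ell\|\le\fn\delta$. The input of each
layer in \eqref{network} has norm at most $1$. Hence $|F_\theta|\le2K$ and
\[
|z_\ell-\tilde z_\ell|\le K|z_{\ell-1}-\tilde z_{\ell-1}|+(\fn+1)\delta,
\]
where the first term is absent for $\ell=1$. Since $\fn+1\le K$, induction
gives $|z_\ell-\tilde z_\ell|\le\ell K^\ell\delta$. By the chain rule,
\[
\partial_{x_i}F_\theta=A_\cD R_{\cD-1}A_{\cD-1}\cdots R_1A_1e_i,\qquad
R_\ell=\operatorname{diag}\rho'(z_\ell).
\]
As $\|R_\ell\|\le1$ and $|A_1e_i|\le B$, this has norm at most $K^\cD/\fn$.
Each of its $2\cD-1$ matrix factors has norm at most $K$, and changes by at
most $\cD K^\cD\delta$ when $\theta$ is replaced by $\tilde\theta$. So
$J_\theta=(F_\theta,\nabla F_\theta)$ satisfies
\[
|J_\theta|\le CK^\cD/\fn,\qquad
|J_\theta-J_{\tilde\theta}|\le CK^{3\cD}\delta .
\]
Finally, $\Gamma_\theta(x)$ is a sum of $d+1$ squares of affine functions of
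$J_\theta(x)$, whose coefficients are bounded on $\Omega$. This gives both
claims.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sta}}

Take $\delta=1/(NK^{4\cD})$ and $\Theta_0=\Theta\cap\delta\Z^m$. Then
\[
\log\#\Theta_0\le m\log(3B/\delta)\le C\fn^2\log(KN).
\]
Rounding the weights toward zero and using Lemma \ref{lem:lip}, we get
\[
\cE_{sta}\le Z+\frac CN,\qquad
Z=\max_{\theta\in\Theta_0}\,(\cL_\theta-2\hL_\theta).
\]
Since $e^{-s}\le1-s/2$ on $[0,1]$, each fixed $\theta$ satisfies
\[
\E\,e^{-\Gamma_\theta(X_k)/\Lambda}\le1-\frac{\cL_\theta}{2\Lambda}
\le e^{-\cL_\theta/(2\Lambda)}.
\]
Multiplying over the independent samples gives
$\E\exp\big(\frac N{2\Lambda}(\cL_\theta-2\hL_\theta)\big)\le1$. By Jensen's
inequality,
\[
\exp\Big(\frac N{2\Lambda}\,\E Z\Big)
\le\sum_{\theta\in\Theta_0}
\E\exp\Big(\frac N{2\Lambda}(\cL_\theta-2\hL_\theta)\Big)\le\#\Theta_0 .
\]
Therefore $\E Z\le2\Lambda N^{-1}\log\#\Theta_0\le CK^{2\cD}\log(KN)/N$. \qed

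\section{Conclusions and Extensions}\label{sec:end}

With the two corrections of Section \ref{sec:results}, the convergence rate of
\cite{GFSD} follows from an integration by parts, an explicit sum of Gaussians
and an exponential moment. The argument needs neither convexity of $\Omega$ nor
a bound on $\nabla\omega$. It allows $\mu=0$ and any depth $\cD\ge3$, so two
hidden layers suffice in every dimension.

Definition \ref{def:reach} is used only to bound $\cE_{app}$. For an arbitrary
layer satisfying Assumptions \ref{ass:layer} and \ref{ass:pde}, the same proof
gives \eqref{mainbound} with $C\cE_{app}$ added on the right. As in
\cite{GFSD}, the optimization error is a hypothesis: we do not show that any
particular algorithm attains the tolerance.

\begin{thebibliography}{99}

\bibitem{EYu}
W. E and B. Yu.
\newblock The deep Ritz method: a deep learning-based numerical algorithm for
solving variational problems.
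\newblock {\em Commun. Math. Stat.}, 6(1):1--12, 2018.

\bibitem{DGM}
J. Sirignano and K. Spiliopoulos.
\newblock DGM: A deep learning algorithm for solving partial differential
equations.
\newblock {\em J. Comput. Phys.}, 375:1339--1364, 2018.

\bibitem{MIM}
L. Lyu, Z. Zhang, M. Chen, and J. Chen.
\newblock MIM: A deep mixed residual method for solving high-order partial
differential equations.
\newblock {\em J. Comput. Phys.}, 452:110930, 2022.

\bibitem{exactBC}
L. Lyu, K. Wu, R. Du, and J. Chen.
\newblock Enforcing exact boundary and initial conditions in the deep mixed
residual method.
\newblock {\em CSIAM Trans. Appl. Math.}, 2(4):748--775, 2021.

\bibitem{LTYZ}
L. Li, X.-C. Tai, J. Yang, and Q. Zhu.
\newblock Priori error estimate of deep mixed residual method for elliptic PDEs.
\newblock arXiv:2206.07474 (2022).

\bibitem{BGL}
M. Bai, K. Gai, and S. Lu.
\newblock A mixed residual method for biharmonic equations in spectral Barron
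spaces.
\newblock arXiv:2607.23080 (2026).

\bibitem{GFSD}
K. Gu, P. Fang, Z. Sun, and R. Du.
\newblock Error analysis of mixed residual methods for elliptic equations.
\newblock arXiv:2305.06193 (2023).

\bibitem{JLLWY}
Y. Jiao, Y. Lai, Y. Lo, Y. Wang, and Y. Yang.
\newblock Error analysis of deep Ritz methods for elliptic equations.
\newblock arXiv:2107.14478 (2021).

\bibitem{GR}
I. G\"uhring and M. Raslan.
\newblock Approximation rates for neural networks with encodable weights in
smoothness spaces.
\newblock {\em Neural Networks}, 134:107--130, 2021.

\bibitem{TFZZ}
N. Tepakbong, J. Fan, X. Zhou, and D.-X. Zhou.
\newblock $H^2(\Omega)$ a priori error bounds for boundary-adapted PINNs solving
elliptic Dirichlet problems.
\newblock arXiv:2607.19167 (2026).

\bibitem{CLMM}
Z. Cai, R. Lazarov, T. A. Manteuffel, and S. F. McCormick.
\newblock First-order system least squares for second-order partial
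differential equations: Part I.
\newblock {\em SIAM J. Numer. Anal.}, 31(6):1785--1799, 1994.

\bibitem{HR}
T. Hangelbroek and A. Ron.
\newblock Nonlinear approximation using Gaussian kernels.
\newblock {\em J. Funct. Anal.}, 259(1):203--219, 2010. arXiv:0911.2803.

\bibitem{FW}
Z. Fu and Y. Wang.
\newblock Optimal Sobolev approximation by deterministic and random shallow
sigmoidal networks.
\newblock arXiv:2608.19797 (2026).

\bibitem{MGP}
M. Maruyama, F. Girosi, and T. Poggio.
\newblock A connection between GRBF and MLP.
\newblock MIT A.I. Memo 1291, 1992.

\bibitem{RRZ}
S. Ridella, S. Rovetta, and R. Zunino.
\newblock Circular backpropagation networks for classification.
\newblock {\em IEEE Trans. Neural Networks}, 8(1):84--97, 1997.

\bibitem{Pinkus}
A. Pinkus.
\newblock Approximation theory of the MLP model in neural networks.
\newblock {\em Acta Numerica}, 8:143--195, 1999.

\bibitem{Haussler}
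D. Haussler.
\newblock Decision theoretic generalizations of the PAC model for neural net
and other learning applications.
\newblock {\em Inform. and Comput.}, 100(1):78--150, 1992.

\bibitem{LCLYB}
Y. Lu, H. Chen, J. Lu, L. Ying, and J. Blanchet.
\newblock Machine learning for elliptic PDEs: fast rate generalization bound,
neural scaling law and minimax optimality.
\newblock arXiv:2110.06897 (2021).

\end{thebibliography}

\end{document}
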